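# The best two-grid convergence factor of boxwise aggregation for the model diffusion problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-grid methods based on unsmoothed aggregation are studied for the constant coefficient $(2d+1)$-point diffusion operator. The aggregates are boxes of arbitrary, possibly varying, sizes, the coarsening ratio is at least $\tau$, and the amount of smoothing is arbitrary but independent of the grid size. The smallest convergence factor that can then be approached on fine grids is determined exactly. It is $1-1/K$, where $K=1+\frac12\ln\tau$ for $d=2$ and $K=(d-1-\tau^{2/d-1})/(d-2)$ for $d\ge3$. This value does not depend on the anisotropy, and it is approached by patterns of lines and singletons. For $d=2$, no aggregation with connected aggregates does better. For $d\ge3$, the limit $1/(d-1)$ as $\tau\to\infty$ cannot be improved by aggregates of any shape.

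## 1. Introduction

We study the two-grid solution of the $n\times n$ system

$$A\mathbf u=\mathbf b \tag{1.1}$$

that results from the standard finite difference discretization of a diffusion equation in dimension $d$. The unknowns are partitioned into $n_c$ aggregates, and the coarse space consists of the vectors that are constant on each of them.

Napov and Notay [20] bound the convergence factor of such methods by means of a quality attached to each aggregate. They compare boxwise and linewise aggregates, and show that their bound is asymptotically sharp for regular patterns with one damped Jacobi step. The effect of further smoothing is left to Fourier analysis [19], which treats one periodic pattern at a time.

This effect is known to be limited. Piecewise constant interpolation inflates the energy of smooth vectors, and smoothing does not repair this [7, 24]. For instance, regular $2\times2$ boxes cannot give a convergence factor below $1/2$ on fine grids. The inflation enters the estimates for polynomial smoothers in [8] as a stability constant, and aggregates are reshaped numerically in [9] to reduce it. An exact rate for pairs in one dimension is given in [10].

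Here we compare aggregation patterns when smoothing is free. Is $1/2$ the best factor at coarsening ratio $4$? What is the exact value of the best factor at ratio $\tau$? Constants matter in this question. For example, the W-cycle estimate of [21] requires a two-grid factor below $1/2$, whereas a W-cycle of linear cost requires $\tau>2$.

We obtain a closed formula, valid for every $d\ge2$ and $\tau>1$. It is optimal among all box-shaped aggregates and, for $d=2$, among all connected ones. In particular, the best factor at ratio $4$ in two dimensions is $\ln2/(1+\ln2)\approx0.409$. The best factor at ratio $8$ with boxes in three dimensions is $1/3$.

The proofs regard an aggregation as a composite material in which the aggregates are perfect conductors, and several ideas come from that field. Our patterns are staircase laminates of the kind used in [12]. The limit $K=2$ for $d=3$ is a degenerate case of the optimal polycrystal bound [22, 6]. Quasiconformal estimates were applied to planar composites in [4], and our planar bound rests on an inequality from [3]. Other borrowed tools are credited where they appear.

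Section 2 describes the schemes and states the result. Section 3 reduces the lower bounds to an energy estimate, which is proved in Section 4 for $d=2$ and in Section 5 for $d\ge3$. Sharpness is shown in Section 6.

## 2. Two-grid schemes and main result

Fix $d\ge2$ and $\alpha_1,\dots,\alpha_d>0$. Let $A$ be the matrix of the $(2d+1)$-point stencil with couplings $-\alpha_j$ in direction $j$ and diagonal $D=2(\sum_j\alpha_j)I$. The grid has $N$ meshes in each direction and Dirichlet boundary conditions, so that $n=(N-1)^d$.

We set $h_j=\alpha_j^{-1/2}$ and place the node with indices $(i_1,\dots,i_d)$ at $x=(i_1h_1,\dots,i_dh_d)$. With

$$\partial_jv(x)=\frac{v(x+h_je_j)-v(x)}{h_j},\qquad \partial_j^-v(x)=\partial_jv(x-h_je_j),$$

and with vectors extended by zero, one has $\|v\|_A^2=\sum_x\sum_j(\partial_jv(x))^2$. Norms without subscript are Euclidean (Frobenius for $d\times d$ matrices). Constants $C$ depend only on $d$ and the $\alpha_j$.

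The columns of the prolongation $P$ are the indicator vectors of the aggregates, and the iteration matrix is

$$E_{TG}=(I-M_2^{-1}A)^{\nu_2}\,\bigl(I-P(P^TAP)^{-1}P^TA\bigr)\,(I-M_1^{-1}A)^{\nu_1}.$$

As in [20], define $X$ by $I-X^{-1}A=(I-M_1^{-1}A)^{\nu_1}(I-M_2^{-1}A)^{\nu_2}$. A family of such schemes, given for infinitely many $N$, is called *admissible* if $X$ is symmetric and

$$X\succeq A,\qquad X\succeq\delta D \tag{2.1}$$

for some $\delta>0$ independent of $N$. The second condition means that the amount of smoothing stays bounded as the grid is refined. By [11] and [20, Theorem 3.1], one then has

$$\rho(E_{TG})=1-\frac1{\mu_X},\qquad \mu_X=\max_{v\ne0}\frac{\|(I-\pi_X)v\|_X^2}{\|v\|_A^2}, \tag{2.2}$$

where $\pi_X$ is the $X$-orthogonal projector onto the range of $P$.

Condition (2.1) holds whenever $M_2=M_1^T$, $\nu_1=\nu_2$ is fixed, the smoother is a contraction in the energy norm, and $M_1^{-1}$ is uniformly bounded. This covers Gauss–Seidel smoothing in any ordering and convergent polynomial smoothers.

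It also holds for $\nu=\nu_1+\nu_2$ damped Jacobi steps with $M_1=M_2=2D$. Indeed, the inequalities $1-\nu t\le(1-t)^\nu\le(1+\nu t)^{-1}$ on $[0,1]$ give (2.1) with $\delta=2/\nu$, together with

$$X\preceq A+\tfrac2\nu D. \tag{2.3}$$

An aggregate is *connected* if it is connected in the graph of $A$. It is a *box* if it is a product of $d$ index intervals, so that lines and singletons are boxes. A node $x$ is *terminal* if none of the nodes $x+h_je_j$ belongs to its aggregate. A box has exactly one terminal node. Finally, let

$$K_d(\tau)=1+\int_1^{\tau^{1/d}}s^{1-d}\,ds=\begin{cases}1+\frac12\ln\tau& \text{if } d=2,\\[4pt] \dfrac{d-1-\tau^{2/d-1}}{d-2}&\text{if } d\ge3.\end{cases} \tag{2.4}$$

**Theorem 2.1.** *Let $\tau>1$.*

*(a) For every $\varepsilon>0$ there is a $\nu$ with the following property. For all large $N$, some aggregation into lines and singletons satisfies $n_c\le n/\tau$ and, with $\nu$ damped Jacobi steps,*
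$$\mu_X\le K_d(\tau)+\varepsilon .$$

*(b) Consider an admissible family with $n_c\le n/\tau$. Assume that $d=2$ and the aggregates are connected, or that $d\ge3$ and each aggregate has only one terminal node. Then*
$$\liminf_{N\to\infty}\mu_X\ge K_d(\tau).$$

*(c) If $d\ge3$, every admissible family with $n_c\le n/\tau$ satisfies*
$$\liminf_{N\to\infty}\mu_X\ge\frac{d-1}{d-2+C/\ln\tau}.$$
*If the aggregates are connected, it also satisfies $\liminf\mu_X\ge d/(d-1+1/\tau)$.*

Boxes satisfy the assumptions of (b) in every dimension. Hence $1-1/K_d(\tau)$ is the infimum of the asymptotic convergence factors of boxwise aggregation at ratio $\tau$.

## 3. Reduction to an energy estimate

We extend the grid to the infinite lattice. A function is *periodic* if it is invariant under a shift by $N$ meshes in each direction, and $\langle\cdot\rangle$ denotes its mean over the $N^d$ nodes of a period.

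A *coordinate map* is a map $c(x)=x+w(x)$, where $w$ is periodic with values in $\mathbb R^d$. Its energy is

$$\mathcal E(c)=\sum_{i,j}\langle(\partial_jc_i)^2\rangle=d+\sum_{i,j}\langle(\partial_jw_i)^2\rangle .$$

It is *clamped* if $w$ vanishes at the boundary nodes of the grid. The next lemma removes the smoother from the problem.

**Lemma 3.1.** *Consider an admissible family with $\mu_X\le\mu$, where $\mu>1$. For each $N$ there are a set $Z$ of $o(N^d)$ nodes and a clamped coordinate map $c$ such that $c$ is constant on $G\setminus Z$ for every aggregate $G$, and*
$$\mathcal E(c)\le d\mu+o(1).$$

*Proof.* Let $H=\lfloor\sqrt N\rfloor$, $\ell=\lfloor\sqrt H\rfloor$ and $\beta(x)=\min_j\min(i_j,N-i_j)$. The hyperplanes $i_j\in H\mathbb Z$ cut the grid into cells. Call a cell *inner* if $\beta\ge H$ on it. Set
$$\eta=\min\Bigl(1,\ \min_j\operatorname{dist}(i_j,H\mathbb Z)/\ell\Bigr)$$
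on inner cells, and $\eta=0$ elsewhere. Then $\eta=1$ at all but $o(N^d)$ nodes.

Consider the vectors
$$v_j=h_j\min\bigl(\operatorname{dist}(i_j,2H\mathbb Z),\,\beta\bigr),\qquad j=1,\dots,d .$$
They vanish on the boundary and have bounded differences. On an inner cell, $v_j=\sigma_jx_j+\text{const}$, where $\sigma_j=\pm1$ depends on the cell. Therefore $\|v_j\|_A^2=N^d+o(N^d)$ and $\|Av_j\|^2=o(N^d)$.

Let $y_j=(I-\pi_X)v_j$. By (2.1) and (2.2), $\|y_j\|^2=O(N^d)$, and hence $v_j^TAy_j=o(N^d)$. Applying (2.2) to $v_j+y_j/(\mu-1)$ and using $X\succeq A$, we get
$$\frac{\mu^2}{(\mu-1)^2}\|y_j\|_A^2\le\mu\Bigl(N^d+\frac{\|y_j\|_A^2}{(\mu-1)^2}\Bigr)+o(N^d).$$
That is, $\|y_j\|_A^2\le(\mu-1)N^d+o(N^d)$.

Define $c_j=x_j-\sigma_j\eta y_j$. Since $\eta$ vanishes on cell boundaries, the signs do not affect the energy. Moreover, $\|\eta y_j\|_A\le\|y_j\|_A+C\|y_j\|/\ell$. This proves the bound on $\mathcal E(c)$.

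Where $\eta=1$, the function $c_j$ equals $\sigma_j\pi_Xv_j$ up to a constant depending on the cell. It remains to choose $Z$ so that each $G\setminus Z$ lies in one cell.

The $d+1$ vectors $\beta$ and $\beta i_j/N$ vanish on the boundary and have bounded differences. Their images under $I-\pi_X$ therefore have squared norm $O(N^d)$. Let $Z$ consist of the nodes where one of these images exceeds $\ln N$ in modulus, where $\beta<N/\ln N$, or where $\eta<1$. Then $|Z|=o(N^d)$.

Two nodes of $G\setminus Z$ satisfy $|\beta-\beta'|\le2\ln N$ and $|\beta i_j-\beta'i_j'|\le2N\ln N$. Thus $|i_j-i_j'|\le4\ln^2N<\ell$ for large $N$. Since $\eta=1$ at both nodes, they lie in the same cell. ∎

As an illustration, take the regular pattern of cubes with $m$ nodes per side. Then $\partial_jc_j$ has mean $1$ and vanishes outside a fraction $1/m+o(1)$ of the nodes. Hence $\mathcal E(c)\ge dm-o(1)$, and we recover the familiar bound

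$$\liminf\rho(E_{TG})\ge1-1/m. \tag{3.1}$$

To prove parts (b) and (c) of Theorem 2.1, we take any $\mu>\liminf\mu_X$, pass to a subfamily with $\mu_X\le\mu$, and bound the energy of the map from Lemma 3.1 from below.

## 4. Two-dimensional problems

**4.1. Preliminaries.** Split each mesh into two right triangles, and identify a clamped map with its piecewise linear interpolant on the rectangle $\Omega$ covered by the grid. Then $\mathcal E(c)$ is the mean of $\|\nabla c\|^2$ over $\Omega$. We use two known results.

The first is Floater's version [14] of Tutte's theorem. If a piecewise linear map is the identity on $\partial\Omega$, and its value at each interior vertex is a convex combination with positive weights of its values at all neighboring vertices, then it is a homeomorphism of $\Omega$.

The second is due to Astala, Iwaniec, Prause and Saksman [3]. Let $c$ be a homeomorphism of $\Omega$ with $c-\mathrm{id}\in W_0^{1,2}$, and let $a\ge b\ge0$ be the singular values of $\nabla c$. Then

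$$\int_\Omega ab\,(1+\ln a^2)\le\int_\Omega a^2 . \tag{4.1}$$

**4.2. Analysis.** Connectedness allows us to approximate a map that is constant on aggregates by homeomorphisms.

**Lemma 4.1.** *Let $d=2$, and let the interior nodes be partitioned into $m$ connected sets. If a clamped coordinate map $c$ is constant on each set, then*
$$\mathcal E(c)\ge2+\ln\frac{N^2}{m+4N}.$$

*Proof.* For $t>0$, let $c^t$ minimize, among clamped maps $u$, the quantity
$$\mathcal E(u)+t\sum\nolimits'\|u(x)-u(x')\|^2+t^{-1}\sum\nolimits''\|u(x)-u(x')\|^2 .$$
The first sum runs over the grid edges inside the sets, and the second over the diagonals of the triangulation. All edges of the triangulation have positive weight, so $c^t$ is a homeomorphism by Floater's theorem.

Let $c^*$ be a limit point of $c^t$ as $t\to\infty$. Comparison with $c$ shows that $\mathcal E(c^*)\le\mathcal E(c)$ and that $c^*$ is constant on each set. By continuity, $c^*$ satisfies (4.1), and its Jacobian $ab$ has mean $1$.

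The nondegenerate image triangles of $c^*$ have disjoint interiors, because those of $c^t$ do. Their vertices lie among at most $m+4N$ points. Summing their angles shows that there are at most $2(m+4N)$ of them. Thus $b>0$ on at most a fraction $\theta=(m+4N)/N^2$ of $\Omega$.

For $\lambda>0$, the inequality $1+\ln s\le s$ with $s=\sqrt\lambda/a$ gives
$$ab\,(2+\ln\lambda-\ln a^2)\le2b\sqrt\lambda\le b^2+\lambda\,\mathbf 1_{b>0},$$
where the left side is $0$ if $a=0$. Averaging and adding the averaged form of (4.1), we obtain
$$3+\ln\lambda\le\mathcal E(c^*)+\lambda\theta .$$
The choice $\lambda=1/\theta$ completes the proof. ∎

Now take $c$ and $Z$ from Lemma 3.1. Make the nodes of $Z$ singletons, and split each $G\setminus Z$ into connected components. If the aggregates are connected, this produces at most $n_c+4|Z|$ sets. Lemma 4.1 then gives $2\mu\ge2+\ln\tau$, which proves Theorem 2.1(b) for $d=2$.

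## 5. Problems in three and more dimensions

**5.1. Preliminaries.** Tutte's theorem is not available for $d\ge3$, and we replace it with a truncation argument. For a coordinate map $c=\mathrm{id}+w$, set
$$f_j=\partial_jc_j,\qquad a_{ij}=\partial_j^-w_i\quad(i\ne j),\qquad \kappa=\tfrac12\sum_{i<j}\langle(a_{ij}-a_{ji})^2\rangle .$$
For $b\in\mathbb R^d$, write $\Sigma b=\sum_jb_j$ and $Q(b)=(\Sigma b)^2-\|b\|^2$. Let $\mathbf 1=(1,\dots,1)$.

Summation by parts gives $\langle\partial_iw_i\,\partial_jw_j\rangle=\langle a_{ij}a_{ji}\rangle$ for $i\ne j$. Using also $p^2+q^2\ge\frac12(p-q)^2$ and $2pq\ge-\frac12(p-q)^2$, we obtain

$$\mathcal E(c)=\langle(\Sigma f)^2\rangle-d(d-1)+2\kappa, \tag{5.1}$$

$$\mathcal E(c)\ge\langle\|f\|^2\rangle+\kappa, \tag{5.2}$$

$$\langle Q(t\mathbf 1-f)\rangle\ge d(d-1)(t-1)^2-\kappa\qquad(t\in\mathbb R). \tag{5.3}$$

If $u$ is a periodic scalar function, replacing each $c_j$ with $c_j\pm\partial_j^-u$ replaces $f_j$ with $f_j\pm\partial_j\partial_j^-u$ and leaves $\kappa$ unchanged.

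**Lemma 5.1.** *Let $b$ be periodic with values in $\mathbb R^d$ and $\langle\Sigma b\rangle>0$. There is a periodic $u$ such that $b_j'=b_j-\partial_j\partial_j^-u$ has the following properties at every node: $\Sigma b'\ge0$, and either $\Sigma b'=0$ or $b'\le b$ componentwise.*

*Proof.* Minimize $\langle\frac12\sum_j(\partial_ju)^2+u\,\Sigma b\rangle$ over periodic $u\ge0$. A minimizer exists because $\langle\Sigma b\rangle>0$. The optimality conditions are $\Sigma b'\ge0$ and $u\,\Sigma b'=0$. At a node where $u=0$, each $\partial_j\partial_j^-u$ is nonnegative. ∎

Let $Q_+$ equal $Q$ on the cone $\{b:\Sigma b\ge\|b\|\}$, and $0$ outside it. The cone is convex and contains the nonnegative vectors, and $\partial Q/\partial b_j=2(\Sigma b-b_j)\ge0$ on it. Hence $Q_+$ is nonnegative and nondecreasing in each component.

**Lemma 5.2.** *For every coordinate map and every $t>1$,*
$$\langle Q_+(t\mathbf 1-f)\rangle\ge d(d-1)(t-1)^2-\kappa .$$

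*Proof.* Apply Lemma 5.1 to $b=t\mathbf 1-f$. Where $\Sigma b'=0$, we have $Q(b')\le0\le Q_+(b)$. Elsewhere, $Q(b')\le Q_+(b')\le Q_+(b)$. It remains to apply (5.3) to the map with components $c_j+\partial_j^-u$. ∎

Lemma 5.2 is a discrete and nonsymmetric counterpart of a quasiconvexity result of Faraco and Zhong [13]. The obstacle problem in Lemma 5.1 is that of the divisible sandpile [17]. The idea of using an obstacle problem as a sharp truncation is borrowed from weak-type estimates for singular integrals. Recent progress on the related Burkholder functional can be found in [15, 2].

**5.2. Boxwise aggregates.** The exact bound follows by integrating Lemma 5.2 against a suitable weight.

**Lemma 5.3.** *Let $d\ge3$ and $0<\theta<1$. If all components of $f$ are positive on at most a fraction $\theta$ of the nodes, then $\mathcal E(c)\ge dK_d(1/\theta)$.*

*Proof.* First apply Lemma 5.1 to $b=f$, and replace $c_j$ with $c_j-\partial_j^-u$. The new vector $f'$ satisfies $0\le\Sigma f'\le|\Sigma f|$, so by (5.1) the energy does not increase. If all components of $f'$ are positive at a node, then so are those of $f\ge f'$. We may therefore assume that $\Sigma f\ge0$ everywhere.

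Let $S=\theta^{-1/d}$, and define
$$\Gamma(f)=\|S\mathbf 1-f\|^2-S^{2-d}\int_0^St^{d-3}\,Q_+(t\mathbf 1-f)\,dt .$$
We claim that, for $\Sigma f\ge0$,

$$\Gamma(f)\ge0,\qquad\text{and}\qquad\Gamma(f)\ge S^2\ \text{ if some }f_j\le0. \tag{5.4}$$

Define $m,r\ge0$ by $\Sigma f=dm$ and $\|f-m\mathbf 1\|^2=d(d-1)r^2$. Then
$$\|S\mathbf 1-f\|^2=d(S-m)^2+d(d-1)r^2,$$
$$Q_+(t\mathbf 1-f)=d(d-1)\bigl((t-m)^2-r^2\bigr)\,\mathbf 1_{t\ge m+r}.$$
Thus $\Gamma$ depends only on $m$ and $r$, and it is nondecreasing in $r$.

For the first claim we may take $r=0$. For $m\le t\le S$ we have $t-m\le(S-m)t/S$. The integral term is therefore at most $(d-1)(S-m)^2$, and $\Gamma\ge0$.

If some $f_j\le0$, then
$$m\le m-f_j\le\sqrt{(d-1)/d}\;\|f-m\mathbf 1\|=(d-1)r .$$
For the second claim we may thus take $r=m/(d-1)$. This corresponds to $f=(s,\dots,s,0)$ with $s=m+r$. In that case $\|S\mathbf 1-f\|^2=(d-1)(S-s)^2+S^2$, and for $t\ge s$,
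$$t^{d-3}Q_+(t\mathbf 1-f)=(d-1)\,\bigl[t^{d-2}(t-s)^2\bigr]',$$
where the prime denotes differentiation in $t$. The integral term equals $(d-1)(S-s)^2$ if $s\le S$, and $0$ otherwise. This proves (5.4).

By (5.4), $\langle\Gamma(f)\rangle\ge S^2-S^{2-d}$. In the integral we discard the range $t\le1$ and use Lemma 5.2 on the rest. The resulting coefficient of $\kappa$ is
$$S^{2-d}\int_1^St^{d-3}\,dt\le\frac1{d-2}\le1 .$$
Since $\langle f\rangle=\mathbf 1$, it follows that
$$\langle\|f\|^2\rangle+\kappa\ge S^2-S^{2-d}+2dS-dS^2+d(d-1)S^{2-d}\int_1^St^{d-3}(t-1)^2\,dt .$$
The terms in $S^2$ and $S$ cancel, and the right side equals $d(d-1-S^{2-d})/(d-2)$. We conclude with (5.2). ∎

Take $c$ and $Z$ from Lemma 3.1. Apart from $o(N^d)$ exceptions, some $f_j$ vanishes at every nonterminal node. If each aggregate has one terminal node, Lemma 5.3 applies with $\theta=1/\tau+o(1)$ and gives $\mu\ge K_d(\tau)$. This completes the proof of Theorem 2.1(b).

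**5.3. Aggregates of arbitrary shape.** Connected aggregates contain at least $n-n_c$ edges in total. At most $(d-1+1/\tau+o(1))N^d$ of the numbers $f_j(x)$ in a period are then nonzero, and their sum is $dN^d$. The Cauchy–Schwarz inequality gives
$$\mathcal E(c)\ge \frac{d^2}{d-1+1/\tau}-o(1),$$
which is the second statement of Theorem 2.1(c).

The first statement follows from Lemma 3.1 and the next lemma, with the boundary nodes and the nodes of $Z$ treated as singletons. Its proof combines a discrete form of Serre's transport argument [23], Lipschitz truncation [1], and an inequality used by Lin [18].

**Lemma 5.4.** *Let $d\ge3$ and $0<\theta<1$. Let a period be partitioned into at most $\theta N^d$ sets, and let the coordinate map $c$ be constant on each. Then*
$$\Bigl(d-2+\frac C{\ln(1/\theta)}\Bigr)\mathcal E(c)\ge d(d-1).$$

*Proof.* We may assume that $c$ minimizes $\mathcal E$ among such maps. Let $F$ be the matrix with columns $\frac12(\partial_j+\partial_j^-)c$.

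*Step 1: $F$ is nearly singular on average.* For neighbors $x,x'$ in direction $j$, write $\alpha=\alpha_j$ and $z=c(x')-c(x)$. Let $Y$ be the set of values of $c$ on the lattice. It is periodic, with at most $\theta N^d$ points per period. Minimality gives

$$\sum_{x:\,c(x)=y}\ \sum_{x'}\alpha z=0\qquad(y\in Y). \tag{5.5}$$

There is a periodic function $\varphi$ on $Y$ for which the cells
$$V_y=\bigl\{p:\ \tfrac12\|p-y\|^2+\varphi(y)\le\tfrac12\|p-y'\|^2+\varphi(y')\ \text{ for all }y'\in Y\bigr\}$$
all have the same volume (compare [5]). To see this, maximize the mean over $p$ of $\min_y(\frac12\|p-y\|^2+\varphi(y))$, minus the mean of $\varphi$. This function is differentiable, is invariant under adding constants to $\varphi$, and tends to $-\infty$ with the oscillation of $\varphi$. Its derivatives vanish exactly when the volumes are equal.

The common volume is at least $h_1\cdots h_d/\theta$. So $V_y$ contains points $p_y,p_y'$ at distance at least $\theta^{-1/d}/C$. For $c(x)=y$ and $p\in V_y$, the definition of $V_y$ gives
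$$s_{xx'}(p):=\tfrac12\|z\|^2-z\cdot(p-y)+\varphi(y+z)-\varphi(y)\ge0 .$$
Consequently,
$$|z\cdot(p_y-p_y')|\le s_{xx'}(p_y)+s_{xx'}(p_y').$$

Multiply by $\alpha$, and sum over $x'$, over $x\in c^{-1}(y)$, and over $y$ in a period. On the right side, the terms linear in $z$ cancel by (5.5), and the terms in $\varphi$ cancel between the two orientations of each edge. What remains is $2N^d\mathcal E(c)$. If $\zeta(x)$ is the unit vector along $p_y-p_y'$, we obtain

$$\langle\|F^T\zeta\|\rangle\le C\theta^{1/d}\,\mathcal E(c). \tag{5.6}$$

*Step 2: truncation.* Let $g$ be a sufficiently large constant multiple of the Hardy–Littlewood maximal function, over lattice cubes, of $\sum_j\|\partial_jw\|$. The standard pointwise and maximal inequalities [16] read
$$\|w(x)-w(x')\|\le\|x-x'\|\,(g(x)+g(x')),\qquad\langle g^2\rangle\le C\mathcal E(c),$$
the first holding for all nodes $x,x'$.

Let $k\ge1$ be an integer. Since $\sum_{l=1}^k4^l\mathbf 1_{g>2^l}\le\frac43g^2$, some $L\in\{2,4,\dots,2^k\}$ satisfies
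$$L^2\langle\mathbf 1_{g>L}\rangle\le C\mathcal E(c)/k .$$
Extend $w$ from $\{g\le L\}$ to a periodic $CL$-Lipschitz function, componentwise by McShane's formula (take $0$ if the set is empty). Let $F_L$ be the corresponding matrix of centered differences. Then $\|F_L\|\le CL$, and $F_L=F$ outside a fraction $C\mathcal E(c)/(kL^2)$ of the nodes.

*Step 3: conclusion.* Let $\mathcal N(F)=(\operatorname{tr}F)^2-\operatorname{tr}F^2$. Centered differences commute and are skew-symmetric, so $\langle\mathcal N(F_L)\rangle=d(d-1)$.

Suppose $F^T\zeta=0$, and let $B$ be the compression of $F$ to $\zeta^\perp$, with symmetric part $B_s$ and skew part $B_a$. Then
$$\mathcal N(F)=(\operatorname{tr}B)^2-\|B_s\|^2+\|B_a\|^2\le(d-2)\|F\|^2 .$$
Applying this to $(I-\zeta\zeta^T)F$ shows that, in general,
$$\mathcal N(F)\le(d-2)\|F\|^2+C\|F\|\,\|F^T\zeta\| .$$
We use this where $F_L=F$, and $\mathcal N(F_L)\le CL^2$ elsewhere. With (5.6), we get
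$$d(d-1)\le\bigl(d-2+C2^k\theta^{1/d}+C/k\bigr)\,\mathcal E(c).$$
It remains to take $k=\lceil\log_2(1/\theta)/(2d)\rceil$. ∎

## 6. Sharpness of the estimate

**6.1. The aggregation pattern.** Equality holds in (5.4) for the vectors $(s,\dots,s,0)$ with $0\le s\le S$, and for $S\mathbf 1$. The former correspond to linewise aggregates and the latter to singletons. We now build a pattern from these two ingredients.

**Lemma 6.1.** *Let $d\ge2$, $\tau>1$ and $\varepsilon>0$. For some $H\ge2$, the nodes of a cell with $H$ meshes per direction can be partitioned into fewer than $H^d/\tau$ lines and singletons, with the following properties. The boundary nodes are singletons, and there is a map $c=\mathrm{id}+w$, constant on each set, such that $w=0$ on the boundary and*

$$\|\xi\cdot w\|_A^2\le(K_d(\tau)-1+\varepsilon)\,H^d\|\xi\|^2\qquad(\xi\in\mathbb R^d). \tag{6.1}$$

*Proof.* Take $S$ slightly larger than $\tau^{1/d}$, a large integer $k$, and $q=S^{1/k}$. Let $j_1,\dots,j_{dk}$ run cyclically through the $d$ directions. Starting from $F_0=I$, obtain $F_l$ from $F_{l-1}$ by multiplying its $j_l$-th diagonal entry by $q$. Obtain $G_l$ from $F_{l-1}$ by setting that entry to zero. Then
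$$F_{l-1}=q^{-1}F_l+(1-q^{-1})G_l,\qquad F_{dk}=SI .$$

Give $G_l$ the weight $q^{1-l}(1-q^{-1})$, and give $SI$ the weight $S^{-d}$. This defines a probability distribution of diagonal matrices $F$ with mean $I$.

The $d$ matrices $G_l$ of the round that starts from $sI$ have total weight $s^{-d}-(qs)^{-d}$, and each has $d-1$ nonzero entries, all in $[s,qs]$. As $k\to\infty$, the mean of $\|F\|^2$ therefore tends to

$$dS^{2-d}+d(d-1)\int_1^Ss^{1-d}\,ds=dK_d(S^d). \tag{6.2}$$

We realize this distribution by a Lipschitz map, starting from the identity. Suppose the map has gradient $F_{l-1}$ on a box $B$. Put $j=j_l$ and $\gamma=(F_{l-1})_{jj}$. Let $\psi\ge0$ be the continuous $1$-periodic function with $\psi(0)=0$, slope $(q-1)\gamma$ on $(0,1/q)$, and slope $-\gamma$ on $(1/q,1)$. Add
$$\min\bigl(t\,\psi(x_j/t),\ \operatorname{dist}(x,\partial B)\bigr)$$
to the $j$-th component of the map on $B$.

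The boundary values are unchanged. Outside a layer of width $O(t)$, the box splits into finitely many boxes with gradient $F_l$ or $G_l$. Their proportions tend to $q^{-1}$ and $1-q^{-1}$ as $t\to0$. We repeat the operation on the boxes with gradient $F_l$ only. The Lipschitz constant stays bounded independently of the parameters $t$, so the layers contribute arbitrarily little to both volume and energy.

Divide $\prod_j[0,h_j]$ into $d$ congruent boxes, and perform this construction in each, with a different first direction $j_1$. Call the resulting map $\hat c$. By cyclic symmetry and (6.2), the mean of $\|(\nabla\hat c-I)^T\xi\|^2$ can be made arbitrarily close to $K_d(S^d)-1$, uniformly for $\|\xi\|=1$. The boxes with a gradient $G_l$ fill a fraction arbitrarily close to $1-S^{-d}>1-1/\tau$.

Finally, set $c(x)=H\hat c(x/H)$. Within each dilated open box with gradient $G_l$, group the nodes into maximal lines in direction $j_l$. The map $c$ is constant on these lines, and there are $O(H^{d-1})$ of them. All other nodes are singletons. For large $H$, both the count and (6.1) hold. ∎

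**6.2. Analysis.** We now prove Theorem 2.1(a), and write $K=K_d(\tau)$. Place $\lfloor N/H\rfloor^d$ copies of the cell side by side in the grid, and make the remaining nodes singletons. Then $n_c\le n/\tau$ for large $N$. Below, constants $C'$ may depend on the cell and on $\varepsilon$, but not on $N$ or $\nu$.

Given $v$, let $\bar v$ be its component in the eigenspaces of $A$ with eigenvalues at most $\gamma$, where $\gamma>0$ will be chosen small. In each cell, with the origin at its lowest corner, write
$$\bar v=\bar v(0)+\xi\cdot x+g .$$
Here $\xi_j$ is the mean of $\partial_j\bar v$ over the $H^d$ nodes whose local indices are all below $H$. Thus $\sum_{\text{cells}}H^d\|\xi\|^2\le\|\bar v\|_A^2$.

The remainder $g$ depends linearly on $\bar v$ and vanishes if $\bar v$ is affine. It is therefore bounded by $C'$ times the norm of the pure and mixed second differences of $\bar v$ in the cell. Write $A=\sum_jA_j$ as the sum of its directional parts. Since $(A_i\bar v)^T(A_j\bar v)=\|\partial_i\partial_j\bar v\|^2$ for $i\ne j$, we obtain
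$$\sum_{\text{cells}}\|g\|^2\le C'\|A\bar v\|^2\le C'\gamma\|\bar v\|_A^2 .$$

Let $\Pi$ denote averaging over aggregates. Define $u=\bar v(0)+\xi\cdot c+\Pi g$ in each cell, and $u=\bar v$ outside the cells. Then $u=\bar v$ on cell boundaries, and $u$ lies in the range of $P$. In each cell,
$$\bar v-u=-\xi\cdot w+(I-\Pi)g .$$
By (6.1), a sufficiently small $\gamma$, independent of $N$, gives
$$\|\bar v-u\|_A\le(K-1+2\varepsilon)^{1/2}\|\bar v\|_A .$$

Since $\|v\|_A^2=\|v-\bar v\|_A^2+\|\bar v\|_A^2$, the triangle and Cauchy–Schwarz inequalities yield
$$\|v-u\|_A^2\le(K+2\varepsilon)\|v\|_A^2 .$$
Moreover, $\|v-\bar v\|\le\gamma^{-1/2}\|v\|_A$. Also $\|\bar v-u\|\le C'\|\bar v-u\|_A$, because $\bar v-u$ vanishes on cell boundaries and outside the cells. Hence $\|v-u\|_D^2\le C'\|v\|_A^2$.

With (2.2) and (2.3), we conclude that
$$\mu_X\le K+2\varepsilon+C'/\nu .$$
Since $\varepsilon$ is arbitrary and $\nu$ may be taken large, the proof of Theorem 2.1 is complete.

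**6.3. Examples.** Table 6.1 compares the optimal factor with the bound (3.1) for regular cubes.

*Table 6.1. The optimal factor $1-1/K_d(\tau)$ and the lower bound (3.1).*

| $\tau$ | optimal, $d=2$ | regular squares | optimal, $d=3$ | regular cubes |
|---|---|---|---|---|
| 2 | 0.257 | – | 0.171 | – |
| 4 | 0.409 | 0.500 | 0.270 | – |
| 8 | 0.510 | – | 0.333 | 0.500 |
| 64 | 0.675 | 0.875 | 0.429 | 0.750 |

One round of the construction already improves on regular boxes. For $d=2$, $S=2$ and $k=1$, half of the nodes lie in lines of one direction, a quarter lie in lines of the other, and a quarter are singletons. The mean of $\|F\|^2$ is $7/2$. With the two orders of the directions used equally, the factor $3/7\approx0.429$ is approached at ratio $4$.

The formula also locates the threshold $1/2$ mentioned in the introduction. In two dimensions, connected aggregates can keep the factor uniformly below $1/2$ on fine grids if and only if $\tau<e^2\approx7.39$. For $d\ge3$, lines and singletons can do so at every ratio.

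## 7. Closing remarks

We have determined the best two-grid convergence factor of boxwise aggregation for the model problem, at every coarsening ratio and in every dimension, when the number of smoothing steps is arbitrary but fixed. The patterns that approach it differ from those favored by aggregate quality [20]. They use long lines in all directions, including those of weak coupling, and they spend almost all coarse unknowns on singletons.

The result describes what the coarse space permits, and does not provide an efficient solver. We have not estimated the number of smoothing steps in Theorem 2.1(a), which may be very large. The analysis concerns two levels only, so it does not by itself yield a uniformly convergent W-cycle.

Two cases of the lower bound remain open at finite $\tau$:

- for $d=2$, we do not know whether disconnected aggregates can do better than (2.4);
- for $d\ge3$, we do not know whether aggregates with several terminal nodes can do better.

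In the second case, Theorem 2.1(c) limits the possible gain. For $d=3$ and $\tau=8$, the best factor with connected aggregates lies between $7/24$ and $1/3$.
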